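# Noise Does Not Make Decentralized POMDPs Easy: Limits of Memory-Bounded Planning under Almost Uniform Transitions and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite horizon Decentralized Partially Observable Markov Decision Processes (DEC-POMDPs) can be solved by Mixed Integer Linear Programs (MILPs) of size exponential in the horizon $T$. Aras and Dutech asked whether programs of limited size can handle long horizons with a guaranteed loss. Noisy problems are natural candidates, since noise lets a single agent forget all but a logarithmic part of its history. We study problems with bounded rewards and independent sensors in which every transition and observation probability is within a factor $1\pm\eta$ of uniform, for any fixed $0<\eta<1$.

For fixed action and observation sets, a sequence of MILPs of size $2^{O(1/\varepsilon)}$ achieves a loss of $\varepsilon$ per period, with controllers of $2^{O(1/\varepsilon)}$ nodes. Our main result is that no fixed level of noise removes this exponential. Take two agents, state, action and observation sets of absolute constant size, and period-dependent transitions and rewards. Approximating the optimal value within $T^{1-\delta}$ is then NEXP-complete for every fixed $0<\delta<1$. Unconditionally, controllers can need $2^{\tilde\Omega(1/\varepsilon)}$ nodes, and building an MILP that approximates the value takes time exponential in a power of $1/\varepsilon$ in the worst case. For stationary problems whose state and action sets may grow, NEXP-completeness persists, and controllers can need $2^{(1/\varepsilon)^{\Omega(1)}}$ nodes.

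## 1. Introduction

A DEC-POMDP describes a team of agents who share a reward but act on private observations. Planning in this model is NEXP-complete in general (see Section 1.1). This paper asks whether the difficulty remains when the world forgets its state almost at once and the sensors report almost pure noise (see Section 1.2). We prove that it does, and we determine the memory needed in such a world up to logarithmic factors in the exponent (see Section 1.3).

### 1.1 Context

Bernstein, Givan, Immerman, and Zilberstein (2002) proved that finite horizon DEC-POMDPs are NEXP-complete. Hardness extends to approximation (Rabinovich, Goldman, & Rosenschein, 2003) and to several restricted forms of interaction (Allen & Zilberstein, 2009). Such reductions use the state as a reliable memory of the questions put to the agents. Noise that shrinks fast enough with the horizon does them no harm, but constant noise erases that memory in a few periods.

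For one agent, forgetting is a source of efficient algorithms. Mixing transitions make the belief state insensitive to the distant past (Boyen & Koller, 1998). Stability of the belief state yields near-optimal policies with short windows and quasi-polynomial planning algorithms (Kara & Yüksel, 2022; Golowich, Moitra, & Rohatgi, 2022). Guarantees of this kind have been extended to teams that share information (Liu & Zhang, 2023; Liu, You, & Zhang, 2026). We consider teams that do not.

### 1.2 Motivations

Aras and Dutech (2010) solve a DEC-POMDP by an MILP whose variables are indexed by histories. In question Q5 of their discussion, they ask for a memory-bounded version of this approach, with a bound on the value lost. They also report that randomly generated two-agent problems were solved faster than a benchmark with the same numbers of actions and observations.

These two points suggest a conjecture. When all probabilities are spread out, old parts of a history should hardly matter. An MILP over windows of length $O(\log(1/\varepsilon))$ should then lose only $\varepsilon$ per period. We test this conjecture under very favorable assumptions, with transitions and sensors arbitrarily close to uniform, and show that it is false.

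### 1.3 Contributions

We call these problems $\eta$-noisy (Section 2.1), and we fix $\eta$ throughout.

On the positive side, it is enough to solve the MILP of Aras and Dutech on **blocks of $O(1/\varepsilon)$ periods** (Theorem 3.1). This part is elementary.

The lower bounds are the main contribution. The first three hold for two agents and fixed state, action and observation sets, with transitions and rewards that depend on the period.

- Approximating the optimal value within $T^{1-\delta}$ is **NEXP-complete** (Theorem 6.1).
- For some $c>0$, **no algorithm** builds an MILP approximating the value within $\varepsilon T$ in time $2^{(1/\varepsilon)^c}$ times a polynomial in the input size (Corollary 6.1).
- A loss of $\varepsilon$ per period can require $(1/\varepsilon)/\mathrm{polylog}(1/\varepsilon)$ **bits of memory** (Theorem 6.2). This matches Theorem 3.1 up to the logarithmic factor.
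- For **stationary** problems with growing state and action sets, NEXP-completeness holds as well, and $(1/\varepsilon)^{c}$ bits can be necessary (Theorem 6.3).

All four follow from one construction (Theorem 5.1). At any fixed noise level, rewards can make it optimal for two agents to execute prescribed programs exactly, because each agent audits the memory of the other.

The closest earlier idea is due to Feige and Shamir (1992), whose noiseless finite-state verifier has two provers store its work tape. We also borrow the checking of one party's data with another party's secret (Rabin & Ben-Or, 1989), authentication trees (Merkle, 1987; Blum, Evans, Gemmell, Kannan, & Naor, 1994) and the tree traversal of Huet (1997). The new difficulty is that honest agents fail noisy audits almost half of the time, whereas data fabricated in advance can pass them all. Our rewards make honesty exactly optimal nonetheless.

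### 1.4 Overview of this Article

Section 2 gives the definitions and Section 3 the upper bound. Section 4 turns programs into noisy DEC-POMDPs, and Section 5 proves that the agents gain nothing by departing from the programs. Section 6 derives the lower bounds. Section 7 discusses the results and Section 8 concludes.

## 2. Noisy DEC-POMDPs

This section defines the problems and the controllers that we study.

### 2.1 Formal Definition

A **DEC-POMDP** has a finite set of states $S$, finite sets of actions $A_i$ and observations $O_i$ for each agent $i$, an initial distribution $\alpha$ and a horizon $T$. In period $t$, the agents take a joint action $a^t$ in state $s^t$ and earn $R_t(s^t,a^t)$. The next state is drawn from $\mathbb P_t(s^t,a^t,\cdot)$. Each agent then receives its own component of a joint observation $o^{t+1}$ drawn from $\mathbb G(s^{t+1},\cdot)$.

The problem is **stationary** if $\mathbb P_t$ and $R_t$ do not depend on $t$. All data are rational, and $T$ is written in unary.

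For a rational $0<\eta<1$, the problem is **$\eta$-noisy** if $|R_t|\le 1$, if $\mathbb G(s,o)=\prod_i\mathbb G_i(s,o_i)$, and if for all arguments

$$1-\eta\le |S|\,\mathbb P_t(s,a,s')\le 1+\eta,\qquad 1-\eta\le |O_i|\,\mathbb G_i(s,o_i)\le 1+\eta. \tag{1}$$

Constants, including exponents of polynomials, may depend on $\eta$.

### 2.2 Policies and Controllers

A **policy** maps an agent's observation sequences to actions. The value $V(\pi)$ of a joint policy is its expected total reward, and $V^*$ is the largest value.

A **controller with $N$ nodes** has, for each period, a map from the current node and the latest observation to an action and a next node. It thus has a clock for free. We write $V_N$ for the best value when agent 1 uses such a controller and the other agents are unrestricted. Randomization, even shared, increases neither $V^*$ nor $V_N$, since the random choices can be fixed in advance.

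### 2.3 Repeating a Problem

A problem is **self-contained** if $R_1=0$ and its transitions do not depend on the current state.

**Lemma 2.1.** *Play $q$ copies of a self-contained problem in succession, with uniform transitions between copies. The optimal value is $qV^*$, and the best value with $N$ nodes is at most $qV_N$.*

*Proof:* Condition on all observations up to the first period of a copy. The behavior during that copy is then a joint policy for it, with the same bound on nodes, and the incoming state is irrelevant. This gives both upper bounds. Repeating an optimal joint policy attains $qV^*$. □

## 3. Memory-Bounded Programs for Noisy Problems

This section shows that the horizon can be cut into blocks at a constant cost per cut. Periodic restarts are a familiar device, used for instance by Wood, Linder, and Yüksel (2017).

For horizon $k$, Theorem 4.1 of Aras and Dutech (2010) gives a 0-1 MILP whose optimal solutions define optimal joint policies and whose optimal value is $V^*$. For fixed action and observation sets it has $2^{O(k)}$ variables and constraints. The dynamics and rewards enter only its objective, so they may depend on the period.

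Fix a block of consecutive periods. Let $V_t(s,\pi)$ be the expected reward from period $t$ to the end of the block, when the state is $s$ and the agents start the joint policy $\pi$ with empty histories. Put

$$M_t=\max_\pi\max_s V_t(s,\pi),\qquad m_t=\max_\pi\min_s V_t(s,\pi),\qquad C_0=\frac4{1-\eta}.$$

**Lemma 3.1.** *In an $\eta$-noisy problem, $M_t-m_t\le C_0$.*

*Proof:* We use backward induction. Both quantities vanish after the end of the block. We have $M_t\le M_{t+1}+1$. Since the agents may wait one period and ignore its observation, we also have $m_t\ge m_{t+1}-1$. If $M_t\le M_{t+1}-1$, the induction hypothesis therefore suffices.

Otherwise, let $(s^*,\pi)$ attain $M_t$, and let $\pi|o$ be the continuation of $\pi$ after the joint observation $o$. The quantity $M_{t+1}-V_{t+1}(s',\pi|o)$ is nonnegative, and its mean starting from $s^*$ is at most 2. By (1), its mean starting from any state is at most $2(1+\eta)/(1-\eta)$. Hence

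$$m_t\ge M_{t+1}-1-2\,\frac{1+\eta}{1-\eta}\ge M_t-C_0.\qquad\square$$

Cut the horizon into $q=\lceil T/k\rceil$ blocks of at most $k$ periods. Solve the MILP of each block, from $\alpha$ for the first block and from the uniform distribution for the others. Let $U$ be the sum of the optimal values, and let $\pi$ play the resulting joint policies in succession.

**Theorem 3.1.** *For an $\eta$-noisy problem with any number of agents, the numbers $V^*$, $V(\pi)$ and $U$ differ pairwise by at most $8T/((1-\eta)k)$. Agent $i$ can execute $\pi_i$ with $|O_i|^k$ nodes.*

*Proof:* Let $\bar U$ be the optimal value of the first block plus the sum of the numbers $M_t$ at the starts of the other blocks. Conditioning on the state and the histories at each start gives $V^*\le\bar U$. Lemma 3.1 gives $\bar U-C_0(q-1)\le U\le\bar U$.

Consider a later block, starting at $t$, and its joint policy $\pi'$. The nonnegative numbers $M_t-V_t(s,\pi')$ have uniform average at most $C_0$. By (1), the true distribution of $s^t$ is at most twice the uniform one. So $V(\pi)\ge\bar U-2C_0(q-1)$.

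All three numbers thus lie in an interval of length $2C_0T/k$. Each agent only needs its observations from the current block. □

Taking $k=O(1/\varepsilon)$ gives a loss of $\varepsilon$ per period.

## 4. From Programs to Noisy DEC-POMDPs

This section defines a simple kind of two-agent program and builds a noisy DEC-POMDP from it. We use the constants

$$\theta=\eta/8,\qquad \sigma=\eta/64,\qquad \rho=\theta\sigma,\qquad \rho'=\theta\sigma^2.$$

### 4.1 Programs

In a **program** of width $W$, each of two agents has $W$ registers with values $\pm1$, initially $+1$. The program is a list of $L$ instructions from Table 1. Each instruction reads at most three registers of each agent. The last instruction, and no other, is a payment.

| Instruction | Effect |
|---|---|
| compute | An agent writes a fixed function of its own registers into a register. |
| coin | An agent writes a fresh uniform sign into a register. |
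| choose | An agent writes a sign of its choice into a register. |
| send | A register of one agent receives $g\nu$. Here $g=\pm1$ is a fixed function of registers of both agents, and $\nu$ is a fresh sign of mean $\rho$. |
| pay | The team earns a fixed function of registers of both agents, with rational values in $[-1,1]$. |

Table 1: **Instructions.** The agents are free only in the instruction *choose*.

A **strategy** determines an agent's choices from all its earlier coins and received signs. The **value** $\mathrm{val}$ of the program is the largest expected payment over pairs of strategies. By padding, we assume $W=2^h$ with $h\ge1$.

### 4.2 Displays and Operations

Both agents have the observation set $O=\{1,\dots,16\}\times\{\pm1\}^2$, of size 64. We write its elements as $(j,y,p)$, call $p$ the **sign**, and call $(1,1,1)$ **blank**.

An action is a **display** made of seven slots, each holding an element of $O$. The slots are called $\mathsf{in},\mathsf{cur},\mathsf{sib},\mathsf{ctx},\mathsf w_1,\mathsf w_2,\mathsf w_3$. The slot $\mathsf{in}$ is meant to report the latest observation. The last three are the **working slots**. A register is represented by the sign of a slot. We write $d^t$ for the pair of displays in period $t$. The actions of period 1 are ignored, and $d^1$ is blank by convention.

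A **record** is the content of two slots of one agent. There are $2^{12}$ records, and we identify them with distinct vectors of $\{\pm1\}^{16}$. For $o=((j_1,y_1,p_1),(j_2,y_2,p_2))$ and a pair of records $x=(x^1,x^2)$, one for each agent, put

$$\psi(o,x)=\tfrac12\left(p_1y_2\,x^1[j_2]+p_2y_1\,x^2[j_1]\right). \tag{2}$$

Each period $t\ge2$ is assigned an **operation** from Table 2. It specifies a function $\varphi_t$ of $u\in O^2$, which will bias the state, and a **rule** relating $d^t$ to $d^{t-1}$. No rule constrains $\mathsf{in}$. Every other slot that a rule does not mention must keep its content.

| Operation | $\varphi_t(u)$ | Rule |
|---|---|---|
| move | $0$ | Each agent's slots are fixed functions of its previous display and its new slot $\mathsf{in}$. |
| choose by agent $i$ | $0$ | Slot $\mathsf w_1$ of agent $i$ is free. |
| send to agent $i$ | $g(d^{t-1})$ times the sign of $u_i$ | Slot $\mathsf w_1$ of agent $i$ copies the new $\mathsf{in}$. |
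| seal $(a,b)\to c$ | $\psi(u,x)$, where $x$ is in slots $a,b$ of $d^{t-1}$ | Slots $a,b$ are blanked, then slot $c$ copies the new $\mathsf{in}$. |
| open $c\to(a,b)$ | $0$ | Slots $a,b$ are free. |

Table 2: **Operations.** The function $g$ reads only working slots. Seals and openings concern both agents, and $c$ is always one of $a,b$.

Each seal creates a **token** $\kappa$. Its *true value* $o_\kappa$ is the joint observation of that period, and $x_\kappa$ denotes the sealed pair of records. The token takes one slot and stands for two. When it is opened, the agents are meant to display $x_\kappa$ again from memory.

### 4.3 The Schedule

The registers are kept at the leaves of a complete binary tree of height $h$. The token of a leaf seals one register of each agent and a blank. The token of an inner node seals the tokens of its two children. The procedure $\mathrm{Visit}(v)$ starts and ends with a token for $v$ in $\mathsf{cur}$.

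- **Step 1:** Open $\mathsf{cur}\to(\mathsf{cur},\mathsf{sib})$.
- **Step 2, at a leaf:** Make one move. It may copy the register from $\mathsf{cur}$ to working slots, or overwrite it from $\mathsf w_1$.
- **Step 2, at an inner node:** Do the following twice. Seal $(\mathsf{sib},\mathsf{ctx})\to\mathsf{ctx}$, visit the next child, open $\mathsf{ctx}\to(\mathsf{sib},\mathsf{ctx})$, and exchange $\mathsf{cur}$ with $\mathsf{sib}$.
- **Step 3:** Seal $(\mathsf{cur},\mathsf{sib})\to\mathsf{cur}$.

A **traversal** is a visit of the root. The schedule begins with a traversal that omits every Step 1, which creates a tree of blank registers. Each instruction is then carried out in four parts:

1. a traversal that loads the registers read by the instruction into the working slots;
2. an **idle traversal**, which changes neither the registers nor the working slots;
3. one operation for the instruction itself;
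4. a traversal that stores the result from $\mathsf w_1$, if there is one.

A computation is a move. A coin is the move that copies $\mathsf{in}$ to $\mathsf w_1$. The payment is a move that changes nothing. The whole schedule has $O(LW)$ periods.

The schedule fixes where every token is supposed to be, whatever the agents actually display. Between its creation and its opening, a token is **alive**. It then sits either in one of $\mathsf{cur},\mathsf{sib},\mathsf{ctx}$, or in the record of another token, called a **parent**. A token may have several parents in succession, but each parent holds at most two tokens.

The **rank** of a token created in Step 3 is the height of its node. The rank of a token created in Step 2 at a node of depth $k$ is $h+1+k$.

**Lemma 4.1.** *Ranks lie between $0$ and $2h$, and a parent has a larger rank than the tokens it holds. Each token is alive during at most one send. The tokens alive during a send are the node tokens created by the idle traversal just before it.*

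*Proof:* A node token holds tokens of nodes of smaller height. A token created in Step 2 at depth $k\le h-1$ holds at most a node token and a Step 2 token of depth $k-1$. Each traversal opens all its own Step 2 tokens and all the node tokens of the preceding traversal. Sends occur only between an idle traversal and the next traversal. □

### 4.4 Transitions and Observations

The state is $(u_1,u_2,z)\in O^2\times A$, where $A$ is the set of pairs of displays. Given the past, the state of period $t$ and its observations are drawn as follows.

- The pair $u=(u_1,u_2)$ has density $1+\theta\varphi_t(u)$ with respect to the uniform distribution.
- Independently, $z$ is set to $d^{t-1}$ with probability $\beta=\theta/|A|$, and is drawn uniformly otherwise.
- Independently for each agent, $o_i^t$ is set to $u_i$ with probability $\sigma$, and is drawn uniformly otherwise.

The initial state is uniform. The density of the state lies between $(1-\theta)^2$ and $(1+\theta)^2$. The density of each observation given the state lies between $1-\sigma$ and $1+63\sigma$. So (1) holds.

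The function $\psi$ has mean zero in each agent's component separately. Given the past, the joint observation therefore has density

$$1+\rho'\psi(o,x_\kappa)\ \text{ in a seal},\qquad 1+\rho\,g(d^{t-1})\,p_i\ \text{ in a send to } i,\qquad 1\ \text{ otherwise}. \tag{3}$$

The component $z$ lets rewards depend on the previous displays. For a function $F$ on $A$ with uniform average $\bar F$, put

$$F^\sharp(z)=\frac{F(z)-(1-\beta)\bar F}{\beta}. \tag{4}$$

The component $z$ affects no observation and no transition. So the mean of $F^\sharp(z^t)$, given all observations and all components $u$, is $F(d^{t-1})$. Moreover, $|F^\sharp|\le2\max|F|/\beta$.

### 4.5 Rewards

Put

$$D=\frac{65}{\rho'},\qquad \gamma=\frac1{10D},\qquad \omega_\kappa=\gamma^{\,2h+1-\mathrm{rank}(\kappa)},\qquad \lambda_0=\frac{\gamma^{2h+1}}4.$$

Period 1 has no reward. The **raw reward** of a period $t\ge2$ is the sum of the following terms.

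- **Reports.** For each agent $i$, the amount $\frac2\sigma\left(\mathbf 1[\mathsf{in}_i=u_i]-\sigma-\frac{1-\sigma}{64}\right)$.
- **Rules.** The amount $-1$ if $(d^{t-1},d^t)$ breaks the rule of the period.
- **Tests.** If the operation is the opening $c\to(a,b)$ of $\kappa$, the amount $\omega_\kappa Z_\kappa$, where
$$Z_\kappa=\frac{32}{\rho'}\,\psi(o'_\kappa,x'_\kappa)-16.$$
Here $o'_\kappa$ is the content of slot $c$ in $d^{t-1}$, and $x'_\kappa$ is the content of slots $a,b$ in $d^t$.
- **Payment.** In the payment period, $\lambda_0$ times the payment computed from the working slots.

The first three terms are the **audit rewards**. Raw rewards are bounded in absolute value by a constant $B$ that depends only on $\eta$. To obtain $R_t$, we apply (4) to the argument $d^{t-1}$ and multiply by $\beta/(2B)$. The resulting DEC-POMDP is $\eta$-noisy and self-contained. Its values are the expected raw totals multiplied by $\beta/(2B)$.

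## 5. Faithful Policies Are Optimal

This section proves that the audits force the agents to follow the program.

### 5.1 Slips and Forgeries

Fix any joint policy. A **slip** occurs in period $t$ if a report differs from the agent's observation or the rule is broken. A **forgery** occurs at the opening of $\kappa$ if $x'_\kappa\ne x_\kappa$. Let $f_t$ and $e_\kappa$ be the probabilities of these events, with $e_\kappa=0$ for tokens that are never opened. A joint policy is **faithful** if it never slips or forges.

Let $\mathcal F_t$ consist of all states and observations up to period $t$. The **innovation** $\zeta_i^t$ is the observation $o_i^t$, with one exception. In a send to agent $i$, its sign $p$ is replaced by $\nu=p\,g(d^{t-1})$. Equation (3) has two consequences.

- **(I1)** Each $\zeta_i^t$ is independent of $\mathcal F_{t-1}$. Hence the whole sequence $\zeta_i^{t+1},\zeta_i^{t+2},\dots$ of one agent is independent of $\mathcal F_t$.
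- **(I2)** Outside seals, $\zeta_1^t$, $\zeta_2^t$ and $\mathcal F_{t-1}$ are mutually independent.

**Lemma 5.1.** *The report and rule rewards of period $t$ have total expectation at most $-f_t$. For a faithful joint policy it is $0$.*

*Proof:* Condition on $\mathcal F_{t-1}$, and let $Q$ be the distribution of $u_i$. Then $64\,Q(u)\in[1-\theta,1+\theta]$. A truthful report equals $u_i$ with probability $\sigma+(1-\sigma)/64$, so its expected reward is 0.

Reporting $o'\ne o$ upon observing $o$ lowers the probability of a match by

$$\sigma Q(o)+\frac{1-\sigma}{64}\,\big(Q(o)-Q(o')\big)\ \ge\ \frac1{64}\left(\sigma(1-\theta)-\frac{2\theta}{64}\right)\ \ge\ \frac58\cdot\frac\sigma{64}.$$

The observation $o$ has probability at most $\frac98\cdot\frac1{64}$. So the total decrease is at least $\sigma/2$ times the probability of a false report. Adding both agents' report rewards and the rule reward proves the claim. □

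### 5.2 The Value of a Test

An agent might improve a test if the token has been altered, or if a send has told it something about the other agent's part of the token. We measure these two risks for each opened token $\kappa$.

Let $b_\kappa=\Pr(o'_\kappa\ne o_\kappa)$. If $\kappa$ is alive during a send, let $l_\kappa$ be the sum of the $f_t$ over the idle traversal preceding that send. Otherwise let $l_\kappa=0$.

**Lemma 5.2.** *For every opened token, $\mathbb E[Z_\kappa]\le-e_\kappa+D(b_\kappa+l_\kappa)$. For a faithful joint policy, $\mathbb E[Z_\kappa]=0$.*

*Proof:* Let $\kappa$ be created in period $t$. We first define a pair of records $\hat x$. If $\kappa$ is alive during no send, put $\hat x=x'_\kappa$.

Otherwise, let $i$ be the receiver of the unique such send. Let $g_0$ be the value of $g$ on the displays just before the idle traversal. By Lemma 4.1, $g_0$ is determined by $\mathcal F_{t-1}$. In the observation sequence of agent $i$, replace the received sign by $g_0\nu$, and keep all other entries. Let $\hat x^i$ be the record that its policy displays at the opening on this modified sequence. For the other agent, keep the record from $x'_\kappa$.

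If the idle traversal has no slip, the working slots do not change and the replacement has no effect. In both cases, therefore,

$$\Pr(\hat x\ne x'_\kappa)\le l_\kappa. \tag{5}$$

The record $\hat x^1$ is determined by $\mathcal F_{t-1}$, by $o_1^t$ and by the later innovations of agent 1. Condition on all of these. By (I1) and (3), $o_2^t$ still has density $1+\rho'\psi(o,x_\kappa)$. Under the uniform distribution of $o_2^t$, the variable $p_1y_2\hat x^1[j_2]$ has mean zero and is orthogonal to the second term of (2). Its conditional mean is thus

$$\frac{\rho'}2\cdot\frac{\langle\hat x^1,x_\kappa^1\rangle}{16}.$$

The same argument applies to agent 2. It follows that

$$\mathbb E\left[\frac{32}{\rho'}\,\psi(o_\kappa,\hat x)-16\right]=\frac12\sum_{i=1}^2\mathbb E\left[\langle\hat x^i,x^i_\kappa\rangle-16\right]\le-\Pr(\hat x\ne x_\kappa). \tag{6}$$

By (5), the right side is at most $-e_\kappa+l_\kappa$. The pairs $(o_\kappa,\hat x)$ and $(o'_\kappa,x'_\kappa)$ differ with probability at most $b_\kappa+l_\kappa$, and $|\psi|\le1$. Passing from the first pair to the second thus adds at most $(64/\rho')(b_\kappa+l_\kappa)$. This proves the inequality.

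For a faithful joint policy, $o'_\kappa=o_\kappa$ and $\hat x=x'_\kappa=x_\kappa$, so the equality in (6) gives 0. □

### 5.3 Adding Up the Audits

**Lemma 5.3.** *The expected total audit reward is at most $-2\lambda_0\Pr(\text{some slip or forgery occurs})$. For a faithful joint policy it is $0$.*

*Proof:* Follow an opened token from its creation to its opening. Its value can be altered only by a slip in a period when it is on display, or by a forgery at the opening of a parent. Hence

$$b_\kappa\le\sum_{t:\ \kappa\text{ on display}}f_t+\sum_{\kappa'\text{ parent of }\kappa}e_{\kappa'}.$$

Insert this bound into Lemma 5.2, multiply by $\omega_\kappa$, sum over the opened tokens, and add the bounds of Lemma 5.1. We now collect coefficients.

A parent $\kappa'$ holds at most two tokens, each of weight at most $\gamma\omega_{\kappa'}$. So the coefficient of $e_{\kappa'}$ is at most $-\omega_{\kappa'}(1-2\gamma D)\le-\omega_{\kappa'}/2$.

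At most three tokens are on display in period $t$, and their total weight is at most $3\gamma$. Period $t$ also belongs to at most one idle traversal. If a send follows that traversal, the tokens alive during the send have total weight

$$\sum_{k=0}^h2^k\gamma^{\,h+1+k}\le2\gamma.$$

So the coefficient of $f_t$ is at most $-1+5\gamma D=-1/2$.

Every weight is at least $\gamma^{2h+1}=4\lambda_0$. The total is therefore at most $-2\lambda_0(\sum_tf_t+\sum_\kappa e_\kappa)$, and a union bound gives the first claim. The second follows from the equality cases of Lemmas 5.1 and 5.2. □

### 5.4 Faithful Policies and Strategies

Secrets handed out by a verifier can let provers correlate their answers in ways that shared randomness cannot (Crépeau & Yang, 2018). We must check that tokens do not have this effect.

**Lemma 5.4.** *The largest expected payment of a faithful joint policy is $\mathrm{val}$.*

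*Proof:* Under a faithful joint policy the registers evolve as in the program, and (3) gives coins and sends their correct distributions. So any pair of strategies can be played faithfully.

Conversely, fix a faithful joint policy. We generate its observations from the coins of the program, the noises $\nu$ of the sends, and an independent auxiliary random string. Outside seals, the string supplies all coordinates other than coins and received signs.

In a seal, the density (3) is the equal mixture of $1+\rho'p_1y_2x^1[j_2]$ and $1+\rho'p_2y_1x^2[j_1]$. The string selects one of the two, say the first. It supplies uniform values for all coordinates but $p_1$, together with a sign $\nu'$ of mean $\rho'$. We then set $p_1=\nu'y_2x^1[j_2]$. This uses only the string and the record of agent 1. The second case is symmetric.

Once the string is fixed, the observations of each agent, and hence its choices, are functions of its own coins and received signs. The joint policy is thus a mixture of pairs of strategies. □

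### 5.5 Summary

For a joint policy $\pi$, let $\bar\pi$ be the faithful joint policy that fills the free slot of each choice as $\pi$ would on the same observations.

**Theorem 5.1.** *There are fixed finite sets $S,A_1,A_2,O_1,O_2$ with the following property. For each rational $0<\eta<1$, a program of width $W\ge2$ and length $L$ can be turned in polynomial time into a self-contained $\eta$-noisy DEC-POMDP on these sets, with period-dependent data and horizon $O(LW)$, and a rational $\lambda\ge W^{-O(1)}$, such that*

$$V^*=\lambda\cdot\mathrm{val},\qquad\text{and}\qquad V(\pi)\le\lambda\,\mathbb E_{\bar\pi}[\text{payment}]\ \text{ for every }\pi.$$

*Proof:* Take the DEC-POMDP of Section 4 and $\lambda=\lambda_0\beta/(2B)$. The runs of $\pi$ and $\bar\pi$ can be coupled so that they agree until the first slip or forgery of $\pi$. Their expected raw payments thus differ by at most $2\lambda_0$ times the probability of that event. By Lemma 5.3, the audits of $\pi$ cost at least this much. This proves the inequality, which is an equality for faithful $\pi$. Lemma 5.4 then gives $V^*$. □

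## 6. Lower Bounds

This section applies Theorem 5.1 to two programs and then removes the dependence on the period.

### 6.1 Computation

We use the following form of the theorem of Babai, Fortnow, and Lund (1991); see also Ben-Sasson and Viola (2014).

> For every language $\mathcal L$ in NEXP, a polynomial-time algorithm maps an input $w$ and a random string $r$ of polynomial length to addresses $q_1,\dots,q_m$ and a Boolean circuit $\Phi$. If $w\in\mathcal L$, some table $\Pi$ of bits satisfies $\Phi(\Pi(q_1),\dots,\Pi(q_m))$ for all $r$. Otherwise, every table fails for at least half of the strings $r$.

By padding, $m$ is a power of two, and both $m$ and the length of the addresses depend only on $|w|$. We write bits as signs. The program below adapts the two-prover test of Fortnow, Rompel, and Sipser (1994).

**Theorem 6.1.** *Fix rationals $0<\eta,\delta<1$. Given a rational $v$ and a two-agent $\eta$-noisy DEC-POMDP with period-dependent data on the sets of Theorem 5.1, it is NEXP-complete to distinguish $V^*\le v$ from $V^*\ge v+T^{1-\delta}$.*

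*Proof:* A joint policy can be guessed and evaluated in exponential time. For hardness, we build from $w$ the following program, of polynomial width and length.

1. Agent 1 draws $r$, an index $k\in\{1,\dots,m\}$ and one of two modes, all uniformly. In the first mode it computes the list $(q_1,\dots,q_m)$ and uses the predicate $\Phi$. In the second it computes the list $(q_k,\dots,q_k)$ and uses the predicate "all answers are equal".
2. Agent 2 draws a uniform position $J\in\{1,\dots,m\}$.
3. For each position $\ell$ and each bit of the $\ell$-th address, there are $n$ sends to agent 2. The value $g$ is that bit if $\ell=J$, and $+1$ otherwise. Agent 2 first computes whether $\ell=J$, so $g$ reads one register of each agent.
4. Agent 2 chooses a sign $b$. Agent 1 chooses $a_1,\dots,a_m$ and evaluates its predicate on them.
5. Each $a_\ell$ is sent to agent 2, which keeps the sign $\tilde a$ received for $\ell=J$.
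6. The payment is $b\tilde a$ if the predicate holds, and $-\rho$ otherwise.

Say that the agents *win* if the predicate holds and $a_J=b$. The expected payment is $\rho\,(2\Pr(\text{win})-1)$.

Suppose $w\in\mathcal L$. Both agents answer from $\Pi$, and agent 2 decodes its address by majority votes. By Hoeffding's inequality, a polynomial $n$ makes the decoding error at most $1/(8m^2)$. So they win with probability at least $1-1/(8m^2)$.

Suppose $w\notin\mathcal L$, and fix the noises of item 3. Then $b$ depends only on $J$ and the $J$-th address, which defines tables $\Pi_1,\dots,\Pi_m$, one per position. The table $\Pi_1$ fails for at least half of the strings $r$. For such an $r$, there are two cases.

- If $\Pi_k(q_k)=\Pi_1(q_k)$ for all $k$, the first mode rejects the answers given by the $m$ tables.
- Otherwise, the second mode rejects the answers of the tables for some $k$.

So these answers are rejected with probability at least $1/(4m)$. When they are, agent 1 either fails its predicate or departs from the tables in some position. Its answers are independent of $J$, so the agents win with probability at most $1-1/(4m^2)$.

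Theorem 5.1 now yields a problem of polynomial horizon $T_0$ and a computable threshold $v_0$. Its value is at most $v_0$ if $w\notin\mathcal L$, and at least $v_0+\Delta$ if $w\in\mathcal L$, where $\Delta=\lambda\rho/(4m^2)$ is at least inverse polynomial. Apply Lemma 2.1 with a polynomial $q\ge(T_0/\Delta)^{1/\delta}$. The horizon becomes $T=qT_0$ and the gap becomes $q\Delta\ge T^{1-\delta}$. □

**Corollary 6.1.** *For each $\eta$ there is $c>0$ such that the following task is impossible: given $\varepsilon$ and a problem as in Theorem 6.1, output an MILP whose optimal value is within $\varepsilon T$ of $V^*$, in time $2^{(1/\varepsilon)^c}$ times a polynomial in the input size.*

*Proof:* By the nondeterministic time hierarchy (Seiferas, Fischer, & Meyer, 1978), some $\mathcal L$ in NEXP is not in $\mathrm{NTIME}(2^{O(|w|)})$. Take its problem of horizon $T_0$ above, with $\varepsilon=\Delta/(3T_0)$. Then $1/\varepsilon\le|w|^a$ for some constant $a$ and all long $w$. With $c=1/a$, the MILP would be built in time $2^{O(|w|)}$. Its optimum reaches $v_0+\Delta/2$ exactly when $w\in\mathcal L$. Whether a rational MILP reaches a threshold is a question in NP, so we have a contradiction. □

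### 6.2 Memory

**Theorem 6.2.** *For each $\eta$ there is $C$ with the following property. For all small enough $\varepsilon>0$ and all $T\ge1/\varepsilon$, some two-agent $\eta$-noisy DEC-POMDP of horizon $T$, with period-dependent data on the sets of Theorem 5.1, satisfies*

$$V_N<V^*-\varepsilon T\qquad\text{whenever}\qquad \ln N\le\frac{1/\varepsilon}{\log^C(1/\varepsilon)}.$$

*Proof:* Let $n$ be a large power of two, and consider the following program.

1. Agent 2 draws a uniform $J\in\{1,\dots,n\}$.
2. For $\ell=1,\dots,n$, agent 1 draws a coin $X_\ell$, always into the same register. It is sent to agent 2, which keeps the received sign if $\ell=J$.
3. For $\ell=1,\dots,n$, agent 1 chooses a sign $X'_\ell$. It is sent to agent 2, which again keeps the received sign if $\ell=J$.
4. The payment is the product of the two kept signs.

The width is $O(\log n)$ and the length is $O(n\log n)$. The DEC-POMDP of Theorem 5.1 therefore has horizon $T_0=O(n\log^2n)$ and $\lambda\ge(\log n)^{-O(1)}$.

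Agent 1 receives no send. By (I1) and (I2), its observations, the coins of agent 2 and the noises of the sends are all mutually independent. So a faithful joint policy has expected payment $\rho^2\,\mathbb E\langle X,X'\rangle/n$. Choosing $X'=X$ gives $V^*=\lambda\rho^2$.

Now let agent 1 use $N$ nodes in $\pi$, and consider the run of $\bar\pi$. Condition on the observations of agent 1 after item 2, which are independent of $X$. The vector $X'$ is then determined by the node of the controller at the end of item 2, so it takes at most $N$ values. For any fixed sign vector $x$, we have $\mathbb E\,e^{s\langle X,x\rangle}\le e^{ns^2/2}$. The usual bound on the maximum of $N$ such variables gives

$$\mathbb E\langle X,X'\rangle\le\sqrt{2n\ln N}.$$

If $\ln N\le n/8$, Theorem 5.1 thus yields $V_N\le\lambda\rho^2/2$.

For $T\ge T_0$, play $\lfloor T/T_0\rfloor$ copies and fill the remaining periods with uniform transitions and zero rewards. By Lemma 2.1, the loss is at least $T\lambda\rho^2/(4T_0)$. For a suitable constant $C_1$, this is at least $T/(n\log^{C_1}n)$, and also $T_0\le n\log^{C_1}n$. Take for $n$ the largest power of two with $n\log^{C_1}n<1/\varepsilon$, and take $C=C_1+1$. □

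### 6.3 Stationary Problems

A clock cannot simply be kept in the state, because the noise would erase it. We let agent 1 announce the time instead.

**Lemma 6.1.** *Let $\mathcal B$ be a self-contained $(\eta/3)$-noisy problem of horizon $T_0$, and let $k\ge1$. In time polynomial in $k$ and the size of $\mathcal B$, one can build a stationary $\eta$-noisy model with the same observation sets, and a rational $\mu\ge1/\mathrm{poly}(k,T_0)$, such that for each horizon $T$ divisible by $kT_0$,*

$$V^*(\mathcal B)\le\frac{T_0}{\mu T}V^*\le V^*(\mathcal B)+\frac{2T_0}k,\qquad \frac{T_0}{\mu T}V_N\le V_N(\mathcal B)+\frac{2T_0}k.$$

*Proof:* Add a label in $\{1,\dots,T_0\}$ to the action of agent 1. Use the reward and transition of the period of $\mathcal B$ that it names, with a uniform transition for the label $T_0$.

Add an unobserved component to the state. Independently of the rest, it is set to the last label with probability $\eta/(3T_0)$, and is drawn uniformly otherwise. It is initialized as if the last label were $T_0$. Condition (1) holds. Through (4), this component lets us charge, in expectation, a fine of $2kT_0$ whenever a label is not the cyclic successor of the previous one. Multiply all rewards by a factor $\mu\ge1/\mathrm{poly}(k,T_0)$ that brings them into $[-1,1]$. We argue before this scaling.

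Correct labels and a repeated optimal joint policy give the lower bound.

For the upper bounds, cut the horizon into stretches of $kT_0$ periods. Condition on the observations up to the first period of a stretch, and drop the fine of that period. The first label of the stretch is now fixed. Replace the later labels by its successive cyclic successors. This does not lower the expected reward of the stretch. Indeed, the two runs agree until a fine is due, and their other rewards differ by at most $2kT_0$.

The corrected stretch contains either $k$ complete copies of $\mathcal B$, or $k-1$ copies and $T_0$ other periods. As in Lemma 2.1, its expected reward is at most $kV^*(\mathcal B)+2T_0$. The correction depends only on the period, so the same bound holds with $V_N$. □

**Theorem 6.3.** *Fix $\eta$ and $\delta$, and consider stationary two-agent $\eta$-noisy models with 64 observations per agent and unrestricted state and action sets.*

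1. *The decision problem of Theorem 6.1 is NEXP-complete for these models.*
2. *There is $c>0$ such that, for all small enough $\varepsilon$, some model of size $\mathrm{poly}(1/\varepsilon)$ has $V_N<V^*-\varepsilon T$ whenever $\ln N\le(1/\varepsilon)^c$. This holds for all multiples $T$ of an integer bounded by $\mathrm{poly}(1/\varepsilon)$.*

*Proof:* Take the problems of horizon $T_0$ from the proofs of Theorems 6.1 and 6.2, built for $\eta/3$. In each case let $\Delta$ be the gap, which is at least inverse polynomial in $|w|$ or in $n$. Lemma 6.1 with $k=\lceil4T_0/\Delta\rceil$ leaves a gap of $\mu\Delta/(2T_0)$ per period, which is again at least inverse polynomial.

For the first claim, take $T$ to be a sufficiently large polynomial multiple of $kT_0$. For the second, the gap per period is at least $n^{-a}$ for some constant $a$. Take the largest power of two $n$ with $n^a<1/\varepsilon$, and any $0<c<1/a$. □

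## 7. Discussion

We address three questions raised by the construction.

**Q1: How can the distant past matter in a world that forgets?**

Our transitions do not even depend on the current state, so an old observation says nothing about the physical world beyond what the last joint action says. It does say something about what the other agent remembers, and hence about what that agent will do. By Theorem 3.1, the team can always discard its past at a bounded cost. By Theorem 6.2, discarding it cannot in general be made much cheaper than that.

**Q2: Why are the tests weighted and arranged in a tree?**

An honest token has an expected score $\psi$ of only $\rho'/2$, while a token and record fabricated in advance can score 1. With equal weights, the agents would gladly fail one test in order to replace every token inside it. Each parent must therefore outweigh its contents by a constant factor. Along a chain of $W$ tokens, the weights would become exponentially small. A balanced tree keeps them at least inverse polynomial in $W$.

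**Q3: What do the results leave open?**

The bounds are worst-case bounds, with large constants and with exponents that depend on $\eta$. They do not show that randomly drawn problems are hard. They show that closeness to the uniform distribution cannot by itself explain why such problems would be easy.

Our hard problems also vary with $\varepsilon$, through their schedule or their size. We do not know whether a single stationary $\eta$-noisy model requires $2^{(1/\varepsilon)^c}$ nodes for all small $\varepsilon$. Nor do we know whether the exponent $c$ of Corollary 6.1 can be brought close to 1.

## 8. Conclusion

We have examined the memory-bounded programming question of Aras and Dutech for problems with almost uniform transitions and observations. Their MILP, applied to blocks of $O(1/\varepsilon)$ periods, loses at most $\varepsilon$ per period at any horizon. For period-dependent problems on suitable fixed state, action and observation sets, the number of memory bits it uses is optimal up to logarithmic factors, and every way of building approximating MILPs needs time exponential in a power of $1/\varepsilon$. Planning remains NEXP-complete at every fixed noise level, including for stationary problems of unrestricted size.

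## References

Allen, M., & Zilberstein, S. (2009). Complexity of decentralized control: Special cases. In *NIPS*.

Aras, R., & Dutech, A. (2010). An investigation into mathematical programming for finite horizon decentralized POMDPs. *Journal of Artificial Intelligence Research*, 37. arXiv:1401.3831.

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1.

Ben-Sasson, E., & Viola, E. (2014). Short PCPs with projection queries. In *ICALP*.

Bernstein, D., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27.

Blum, M., Evans, W., Gemmell, P., Kannan, S., & Naor, M. (1994). Checking the correctness of memories. *Algorithmica*, 12.

Boyen, X., & Koller, D. (1998). Tractable inference for complex stochastic processes. In *UAI*.

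Crépeau, C., & Yang, N. (2018). Verifier non-locality in interactive proofs. arXiv:1804.02724.

Feige, U., & Shamir, A. (1992). Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences*, 44.

Fortnow, L., Rompel, J., & Sipser, M. (1994). On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Huet, G. (1997). The zipper. *Journal of Functional Programming*, 7.

Kara, A. D., & Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23.

Liu, X., You, H., & Zhang, K. (2026). Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.

Liu, X., & Zhang, K. (2023). Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing. In *ICML*.

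Merkle, R. (1987). A digital signature based on a conventional encryption function. In *CRYPTO*.

Rabin, T., & Ben-Or, M. (1989). Verifiable secret sharing and multiparty protocols with honest majority. In *STOC*.

Rabinovich, Z., Goldman, C., & Rosenschein, J. (2003). The complexity of multiagent systems: The price of silence. In *AAMAS*.

Seiferas, J., Fischer, M., & Meyer, A. (1978). Separating nondeterministic time complexity classes. *Journal of the ACM*, 25.

Wood, R., Linder, T., & Yüksel, S. (2017). Optimal zero delay coding of Markov sources: Stationary and finite memory codes. *IEEE Transactions on Information Theory*, 63.
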